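# ESCHER with One Potential: An Elementary Proof of the High-Probability Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

ESCHER (McAleer et al., 2022) learns in imperfect-information games by running regret matching on history advantages collected with a fixed sampling policy. Its main guarantee is that the tabular algorithm has regret $O(\sqrt{T}\,\mathrm{poly\,log}(1/p))$ with probability at least $1-p$. The existing proof imports the CFR decomposition theorem, the regret bound of regret matching, and the Azuma–Hoeffding inequality, and joins them with two union bounds. In this paper we give a short proof that invokes none of these theorems and takes no union bound. We place the positive part of the regret table and the accumulated sampling error in a single vector. Its steps are orthogonal to it on average, so one induction controls both learning and sampling. The proof covers every finite perfect-recall game, every fixed full-support sampling policy, and adaptive opponents. The resulting bound is explicit and has no game size inside the logarithm.

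## 1 Introduction

Large imperfect-information games cannot be traversed in full, so algorithms for them learn from sampled trajectories. *Monte Carlo counterfactual regret minimization (MCCFR)* (Lanctot et al., 2009) corrects its samples with importance weights, which can be enormous. *ESCHER* (McAleer et al., 2022) avoids these weights by querying a history value function and keeping its sampling policy fixed. Theorem 1 of that paper shows that tabular ESCHER still has $O(\sqrt T)$ regret with high probability.

The simplest earlier proof of this theorem that we know is the original one, which adapts the streamlined MCCFR analysis of Farina et al. (2020). It divides the problem twice. First, it divides it across the tree: the CFR theorem (Zinkevich et al., 2007) reduces regret to a local regret at each information set. Second, it divides each local problem in two. The estimated regret is bounded by the theorem on regret matching, and the sampling error of each action is bounded by the Azuma–Hoeffding inequality. Union bounds over actions and information sets then reassemble the pieces.

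In this paper we show that these pieces need no separate analysis, because they all stay small for the same reason. Regret matching makes each update orthogonal to the positive part of the regret table. Each new sampling error has mean zero, so on average it is orthogonal to the sum of the past errors. We therefore stack these two tables into one vector $X^t$. A telescoping sum shows that regret is at most a constant times $\|X^T\|$, and convexity shows that the potential $\cosh(\lambda\|X^t\|)$ grows slowly in expectation. Table 1 compares the two arguments.

| Proof | Imported theorems | Quantities bounded over time | Union bounds |
|---|---|---|---|
| This paper | None | One potential | None |
| McAleer et al. (2022) | CFR decomposition, regret-matching bound, Azuma–Hoeffding | One regret per information set, and one martingale per action at each set | Two |

*Table 1: What each proof uses. Ours needs only convexity and the Cauchy–Schwarz and Markov inequalities.*

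The individual devices are not ours. The telescoping sum is the performance difference identity (Kakade & Langford, 2002). The orthogonality is due to Blackwell (1956) and Hart & Mas-Colell (2000), and the cosh potential to Pinelis (1994). Our contribution is the choice of $X^t$, which lets a single induction prove the theorem. Appendix A contains the complete proof, and Appendix B gives further attributions.

## 2 Background

We consider a finite extensive-form game with perfect recall and any number of players, and we fix a player $i$. Nodes of the tree are *histories* $h$. At a terminal history $z$, player $i$ receives $u_i(z)$, and these payoffs lie in an interval of length $D$. The histories where $i$ acts are partitioned into *information sets* $s\in\mathcal S_i$, with action sets $A_s$. A *policy* $\pi_i$ assigns a distribution $\pi_i(s,\cdot)$ on $A_s$ to each $s$.

Let $\eta^\pi(h)$ be the probability of reaching $h$ under the profile $\pi=(\pi_i,\pi_{-i})$. *Perfect recall* means that all histories in $s$ are preceded by the same sequence of $i$'s information sets and actions. Hence a trajectory meets $s$ at most once, and

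$$\eta^\pi(h)=\eta^{\pi_i}(s)\,\eta^{\pi_{-i}}(h)\qquad(h\in s).\tag{1}$$

Here $\eta^{\pi_i}(s)$ is the product of $i$'s action probabilities on the way to $s$, and $\eta^{\pi_{-i}}(h)$ is the corresponding product for chance and the other players.

Let $v_i(\pi,h)$ be the expected payoff when play follows $\pi$ from $h$. Write $v_i(\pi)$ for its value at the root and $q_i(\pi,h,a)$ for its value after action $a$ at $h$. For $h\in s$, the *advantage* $\alpha^\pi(h,a)=q_i(\pi,h,a)-v_i(\pi,h)$ satisfies

$$|\alpha^\pi(h,a)|\le D,\qquad \sum_{a\in A_s}\pi_i(s,a)\,\alpha^\pi(h,a)=0.\tag{2}$$

McAleer et al. also allow simultaneous moves and intermediate utilities. To put such a game in our form, let $i$ choose first in each simultaneous move, unseen by the others, and pay all utilities at the end. Neither change affects $\alpha^\pi$.

### 2.1 Regret and Regret Matching

The *regret* of player $i$ on the profiles $\pi^1,\dots,\pi^T$ is

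$$R_i^T=\max_\sigma\sum_{t=1}^T\big(v_i(\sigma,\pi^t_{-i})-v_i(\pi^t)\big),$$

where $\sigma$ ranges over the policies of $i$.

A *table* is a vector indexed by the pairs $(s,a)$. Norms are Euclidean, and $[\cdot]^+$ is the coordinatewise positive part. Given a table $\hat R$, *regret matching* plays at $s$ in proportion to $[\hat R(s,\cdot)]^+$. If that row is zero it may play any distribution, for instance the uniform one.

## 3 Tabular ESCHER with an Oracle Value Function

Fix a sampling policy $b$ for player $i$ that gives every action positive probability, and put $w(s)=\eta^b(s)>0$. On a trajectory $z$, the ESCHER estimator is the table

$$\hat r(\pi,s,a\mid z)=\begin{cases}\alpha^\pi(h,a)&\text{if }z\text{ passes through some }h\in s,\\ 0&\text{otherwise.}\end{cases}$$

When $z$ is drawn from $(b,\pi_{-i})$, its mean is the table $\bar r^\pi$ given by

$$\bar r^\pi(s,a)=\sum_{h\in s}\eta^{(b,\pi_{-i})}(h)\,\alpha^\pi(h,a).\tag{3}$$

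> **Algorithm 1: Tabular ESCHER (McAleer et al., 2022), as seen by player $i$**
>
> Set $\hat R^0=0$. For $t=1,\dots,T$:
> 1. Obtain $\pi_i^t$ from $\hat R^{t-1}$ by regret matching.
> 2. Draw a trajectory $z^t$ from $(b,\pi^t_{-i})$.
> 3. Set $\hat R^t=\hat R^{t-1}+\hat r^t$, where $\hat r^t(s,a)=\hat r(\pi^t,s,a\mid z^t)$.

The policies $\pi^t_{-i}$ may depend on anything that happens before $z^t$ is drawn. The description therefore applies to each agent in self-play, whether the agents update together or in turn. As in the original analysis, $\pi^t$ is the profile at which the agent's $t$-th estimate is computed.

Our bound involves two constants:

$$m=\max_z\sum_{s\text{ met by }z}|A_s|,\qquad W=\Big(\sum_{s\in\mathcal S_i}w(s)^{-2}\Big)^{1/2}.$$

The following is Theorem 1 of McAleer et al. with explicit constants. We prove it in Appendix A.

**Theorem 1.** *For every fixed full-support sampling policy, every $T\ge1$, and every $p\in(0,1)$, an agent running Algorithm 1 satisfies, with probability at least $1-p$,*

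$$R_i^T\le DW\sqrt{20\,m\,T\log(2/p)}.$$

To compare constants, let $S=|\mathcal S_i|$ and $A=\max_s|A_s|$, and let $H\le S$ be the largest number of decisions that $i$ makes on one trajectory. Our bound is at most the first expression below. The second is the closed form that ends the original proof.

$$\frac{D\sqrt{HAS}}{\min_s w(s)}\sqrt{20\,T\log\frac2p},\qquad\qquad\frac{D\,AS}{\min_s w(s)}\sqrt{8\,T\log\frac{AS}p}.$$

Up to an absolute constant, the factor $AS$ becomes $\sqrt{HAS}$ and the game size leaves the logarithm. Appendix A.1 extends the bound to inexact value functions.

## 4 Discussion: Limitations and Future Research

Our result has three limitations. First, like the original theorem, it concerns the tabular algorithm. A regret network only approximates the table, so its policy need not satisfy the orthogonality that we use. Second, we chose the Euclidean norm for simplicity and do not claim optimal dependence on the game. Third, the theorem bounds each agent's regret on the profiles at which it updates. When the two players of a zero-sum game update at a common profile, the usual averaging argument gives an approximate Nash equilibrium. We do not study the effect of alternation on that step.

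The orthogonality holds row by row, so it survives any fixed reweighting of the information sets. One direction for future work is to find out whether a weighted norm brings the bound closer to the rates that Fiegel et al. (2023) obtain for mirror descent.

## A Proofs

We first write the gain from a deviation as a fixed nonnegative combination of the entries of the mean update.

**Proposition 1.** *For a policy $\sigma$ of player $i$, let $c_\sigma(s,a)=\eta^\sigma(s)\,\sigma(s,a)/w(s)$. Then $c_\sigma\ge0$, $\|c_\sigma\|\le W$, and every profile $\pi$ satisfies*

$$v_i(\sigma,\pi_{-i})-v_i(\pi)=\langle c_\sigma,\bar r^\pi\rangle.$$

*Proof.* Row $s$ of $c_\sigma$ is nonnegative with sum at most $1/w(s)$, which gives the first two claims.

Draw a trajectory $z$ from $(\sigma,\pi_{-i})$. The successive changes of $v_i(\pi,\cdot)$ along it sum to $u_i(z)-v_i(\pi)$. The expected change is zero at a move of chance or of another player. At $h\in s$ it is $\sum_a\sigma(s,a)\alpha^\pi(h,a)$. Taking expectations,

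$$v_i(\sigma,\pi_{-i})-v_i(\pi)=\sum_{s,a}\sigma(s,a)\sum_{h\in s}\eta^{(\sigma,\pi_{-i})}(h)\,\alpha^\pi(h,a).\tag{4}$$

By (1), $\eta^{(\sigma,\pi_{-i})}(h)=\frac{\eta^\sigma(s)}{w(s)}\,\eta^{(b,\pi_{-i})}(h)$. Substituting this and using (3) gives the identity. ∎

**Theorem 1 (restated).** *With probability at least $1-p$, Algorithm 1 satisfies $R_i^T\le DW\sqrt{20\,m\,T\log(2/p)}$.*

*Proof.* Put $K=D\sqrt{5m}$. If $K=0$ the regret is zero, so assume $K>0$. Let $\mathbf E_t$ denote expectation given everything before the draw of $z^t$, and write $\bar r^t=\bar r^{\pi^t}=\mathbf E_t\hat r^t$. Define

$$X^t=\Big([\hat R^t]^+,\ \sum_{\tau\le t}\bar r^\tau-\hat R^t\Big),\qquad Y^t=\big(\hat r^t,\ \bar r^t-\hat r^t\big).$$

The two halves of $X^T$ add up to at least $\sum_t\bar r^t$ in every coordinate. By Proposition 1 and Cauchy–Schwarz,

$$R_i^T\le\max_\sigma\big\langle(c_\sigma,c_\sigma),X^T\big\rangle\le\sqrt2\,W\,\|X^T\|.\tag{5}$$

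We bound $\|X^T\|$ using three facts.

- **(a)** $\|X^t\|\le\|X^{t-1}+Y^t\|$. The second halves are equal, and for the first halves we use $[x+y]^+\le|[x]^++y|$ for real $x,y$.
- **(b)** $\|Y^t\|\le K$. By (2), $\hat r^t$ has norm at most $D\sqrt m$, and hence so does its mean $\bar r^t$.
- **(c)** $\mathbf E_t\langle X^{t-1},Y^t\rangle=0$. Each row of $[\hat R^{t-1}]^+$ is a multiple of $\pi_i^t(s,\cdot)$, so the first halves are orthogonal by (2). The second half of $Y^t$ has conditional mean zero.

Fix $\lambda>0$, and put $x=\lambda\|X^{t-1}\|$ and $y=\lambda K$. Define $\theta$ by $\lambda^2\langle X^{t-1},Y^t\rangle=\theta xy$, with $\theta=0$ if $x=0$. Then $|\theta|\le1$ by (b), and $\mathbf E_t\theta=0$ by (c). We have

$$\cosh(\lambda\|X^t\|)\le\cosh\sqrt{x^2+2\theta xy+y^2}\le\cosh x\cosh y+\theta\sinh x\sinh y.\tag{6}$$

The first inequality follows from (a) and (b). The second is an equality at $\theta=\pm1$. It holds in between because its right side is affine in $\theta$, while $\cosh\sqrt u=\sum_k u^k/(2k)!$ is convex for $u\ge0$.

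Applying $\mathbf E_t$ removes the last term of (6). Since $X^0=0$, induction gives

$$\mathbf E\cosh(\lambda\|X^T\|)\le(\cosh\lambda K)^T\le e^{\lambda^2K^2T/2}.\tag{7}$$

Take $\rho=K\sqrt{2T\log(2/p)}$ and $\lambda=\rho/(K^2T)$. By Markov's inequality,

$$\mathbf P\big[\|X^T\|>\rho\big]\le2e^{\lambda^2K^2T/2-\lambda\rho}=p.$$

Outside this event, (5) gives $R_i^T\le\sqrt2\,W\rho=DW\sqrt{20\,m\,T\log(2/p)}$. ∎

### A.1 Allowing Errors in the Value Function

This subsection is not needed for Theorem 1. Following the error model of McAleer et al., suppose the estimator uses $\alpha^{\pi^t}(h,a)+\delta^t(h,a)$ in place of the advantage. Here $\delta^t$ is determined before $z^t$ is drawn, and $|\delta^t(h,a)|\le\epsilon$.

**Proposition 2.** *With probability at least $1-p$,*

$$R_i^T\le(D+\epsilon)W\sqrt{20\,m\,T\log(2/p)}+\big(H+W\sqrt{2m}\big)\,\epsilon T.$$

*Proof.* Define $\bar r^t=\mathbf E_t\hat r^t$, $X^t$ and $Y^t$ from the perturbed estimates, and take $K=(D+\epsilon)\sqrt{5m}$. The perturbation changes the right side of (4) by at most $H\epsilon$, so (5) gains a term $H\epsilon T$. Facts (a) and (b) still hold.

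The perturbation of $\hat r^t$ has norm at most $\epsilon\sqrt m$, so the argument for (c) now gives $\mathbf E_t\theta\le\epsilon\sqrt m/K$. Since $\sinh x\le\cosh x$ and $\sinh y\le y\cosh y$, inequality (6) yields

$$\mathbf E_t\cosh(\lambda\|X^t\|)\le(1+\lambda\epsilon\sqrt m)\cosh x\cosh y.$$

Thus (7) gains a factor of at most $e^{\lambda\epsilon\sqrt m\,T}$. With the same $\lambda$ and $\rho$, Markov's inequality gives $\|X^T\|\le\rho+\epsilon\sqrt m\,T$ with probability at least $1-p$. Substituting into the modified (5) finishes the proof. ∎

In Appendix A.1 of McAleer et al., the additive term is printed as $|\mathcal S_i|\epsilon$, without a factor $T$. That factor is necessary. Consider a single decision with payoffs $(0,\epsilon)$ and errors $(\epsilon,-\epsilon)$. From the uniform policy, the first estimate is $(\epsilon/2,-\epsilon/2)$ and every later one is $(\epsilon,0)$. The agent plays the worse action from the second iteration on, and its regret is $\epsilon(T-\tfrac12)$. This correction does not affect their Theorem 1.

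## B Related Work

Analyses of sampled CFR usually have two components: a regret bound for the estimated feedback, and a concentration bound that transfers it to the true game. Lanctot et al. (2009) obtained a dependence of $1/\sqrt p$ on the failure probability. Farina et al. (2020) simplified their argument and improved this to $\sqrt{\log(1/p)}$ for unbiased estimates of the utility gradient. McAleer et al. (2022), the closest work to ours, adapted that argument to history advantages. The algorithm, the theorem, and the insight that the weights $w(s)$ are harmless because they do not change over time are theirs. Fiegel et al. (2023) prove a transfer theorem for importance-weighted losses under a fixed sampling policy, using Bernstein-type inequalities and a union bound over information set–action pairs.

Proposition 1 is the performance difference identity of Kakade & Langford (2002), applied on the history tree and rescaled by $w(s)$. Its connection with the CFR theorem of Zinkevich et al. (2007) is known; see Bai et al. (2022, Lemma E.1) and Guo & Ye (2026). Those works use it to bound regret by local regrets. We keep it as one inner product, so that a single event controls every deviation.

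Regret matching (Hart & Mas-Colell, 2000) is an instance of approachability (Blackwell, 1956). Fact (a) and the first half of fact (c) are the one-step observations of that theory. In the approachability literature, vector concentration inequalities have been used to avoid working coordinate by coordinate (Perchet, 2011; Mannor et al., 2011). Perchet (2013, Corollary 1.5) obtains exponential tails by adding a separate concentration lemma to Blackwell's rate.

Pinelis (1994) used the hyperbolic cosine of the norm to bound martingales in smooth Banach spaces. Inequality (6) is a vector form of the chord argument of Hoeffding (1963). Juškevičius & Šileikis (2026) use the same convexity in the inner product for more general functions of the norm of a martingale. Our process $X^t$ need not be a martingale. The argument applies because it requires only that the inner product in (c) have mean zero, and regret matching and the sampling error each supply half of that condition.
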